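# Solomonoff Planning with Random Exploration Needs Only a Computable Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality proofs for universal model-based agents assume that the environment belongs to the model class. Optimal Direct Policy Search assumes a computable optimal policy instead, and gives up modeling and planning. We show that the assumption on the policy already suffices for a model-based agent. Our agent runs expectimax on Solomonoff's prior, evaluated at the end of the current epoch, and explores in occasional bursts of random actions. Like AIXI, it is incomputable. For finite action and observation sets and geometric discounting, it is weakly asymptotically optimal in every environment with a computable optimal policy, for every reference machine. The environment may be incomputable, non-stationary, and without resets. The result follows from a finite-time bound that holds for every environment and every computable policy $\pi$. If $\pi$ is $\varepsilon$-optimal on average along the agent's history, then the agent's average loss per action is $O(\varepsilon\ln(e/\varepsilon))$ plus vanishing terms. These terms depend on the Kolmogorov complexity of $\pi$ and on no property of the environment.

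## 1 Introduction

A theory of general reinforcement learning has to assume that something is simple. The model-based approach, represented by AIXI [5], assumes that the environment is computable. Its analysis starts from the fact that Solomonoff's prior $M$ dominates the true environment $\mu$, and its bounds grow with the Kolmogorov complexity $K(\mu)$.

Glasmachers and Schmidhuber [3] proposed to assume a computable optimal policy instead. A very complicated world may well admit simple good behavior. Their Optimal Direct Policy Search (ODPS) tries out programs as policies, and converges to the best computable performance in finite episodic POMDPs. They count the ability to handle incomputable environments as an advantage of policy search over universal model-based planning.

This raises a basic question. Does a universal planner have to learn the world before it can act well, or does it profit from a simple optimal policy without ever searching for one?

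We show that it profits. Our planner uses an ordinary Solomonoff prior and random exploration. In every discounted environment with finite action and observation sets, its loss is bounded in terms of the loss and the complexity of any computable policy. In particular, it is asymptotically optimal, in the sense of time averages, whenever an optimal policy is computable.

The usual proof technique is unavailable here, because $M$ need not dominate $\mu$. One might try to correct $M$ wherever it disagrees with the policy, and then appeal to universality. But such a correction depends on the conditional probabilities of $M$, so it need not be lower semicomputable. We instead argue about the whole sequence of approximations to $M$.

Asymptotically optimal agents are known for countable classes that contain the true environment [9,12,2], in some cases with stronger modes of convergence than ours. Outside such classes, the closest results concern prediction. Lattimore, Hutter, and Gavane [10] show that normalized $M$ learns deterministic computable patterns inside arbitrary sequences; see also [1]. Wyeth and Hutter [15] apply this to a prior over both actions and observations, in deterministic computable environments. Kusum [8] treats stochastic patterns for a variant of $M$ with a reflective oracle. Kosoy [7] constructs a different forecaster that learns convex sets of measures, called incomplete models. We adopt her point of view, since the statement that a given policy is optimal describes such a set. Our results need neither a reflective prior nor any computable transition or reward probability.

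## 2 Reinforcement Learning in Arbitrary Environments

In step $t$ the agent chooses an action $a_t\in\mathbb A$ and receives an observation $o_t\in\mathbb O$, which includes a rational reward $r(o_t)\in[0,1]$. Both sets are finite, and $|\mathbb A|\ge2$. The history before step $t$ is $h_t=(a_1,o_1,\dots,a_{t-1},o_{t-1})$. We write $\log$ for the binary logarithm and $d^\pm=\max\{\pm d,0\}$.

### 2.1 Environments and Policies

An environment $\mu$ assigns a distribution $\mu(\cdot\mid h,a)$ on $\mathbb O$ to every history and action. Nothing else is assumed about it. A computable policy is a total computable map $\pi$ from histories to actions. We denote prefix complexity by $K$, so that $K(\pi)$ is the length of a shortest program for $\pi$.

### 2.2 Objectives of Learning

Fix a rational discount factor $\gamma\in(0,1)$. The value $V^\pi(h_t)\in[0,1]$ is the expectation of $(1-\gamma)\sum_{i\ge0}\gamma^ir(o_{t+i})$ when $\pi$ takes control at $h_t$. Let $V^*$ and $Q^*$ be the optimal value and action value over all policies, computable or not. We define the losses

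$$\Delta(h,a)=V^*(h)-Q^*(h,a),\qquad \delta_\pi(h)=V^*(h)-V^\pi(h).$$

A policy is optimal if $\delta_\pi(h)=0$ for all $h$.

Let $V_t$ be the value of the agent's own behavior from step $t$ on, given its past. The goal is

$$\frac1m\sum_{t=1}^m\big(V^*(h_t)-V_t\big)\longrightarrow0. \tag{1}$$

Almost sure convergence in (1) is called weak asymptotic optimality [9].

### 2.3 The Universal Prior

The agent keeps a *record* $x_t$, which is $h_t$ with one flag bit added to each step. Records are strings over $\mathbb X=\{0,1\}\times\mathbb A\times\mathbb O$. The environment does not see the flags.

Let $M$ be a lower semicomputable semimeasure on $\mathbb X^*$ that dominates every lower semicomputable semimeasure up to a constant factor. Solomonoff's prior has these properties for every universal monotone machine [13]. We use no other property of $M$. For $|x|\le m$ put

$$M_m(x)=\sum_{y\in\mathbb X^m,\ y\text{ extends }x}M(y).$$

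Thus only programs whose output reaches time $m$ are counted, as in the finite-lifetime formula for AIXI [5].

Throughout, $C$ denotes constants that depend only on $M,\mathbb A,\mathbb O,r$, and $\gamma$.

## 3 Universal Lookahead Planning

Like ODPS, the agent works in epochs and spends a vanishing fraction of its time on exploration. As in [9], it explores in bursts of uniformly random actions. A flag marks the first step of each burst. To choose an action at other times, the agent predicts what a burst would reveal if it started now, and plans on that prediction.

For $n=2,4,8,\dots$, epoch $n$ consists of the steps $n<t\le2n$. The first two steps use a fixed action. Each epoch has two integer parameters:

- $H=H_n\in[1,n]$ is the planning depth and the length of a burst.
- $N=N_n\in[2,n]$ determines the probability $N/n$ of starting a burst.

For $\omega=(a_1,o_1,\dots,a_H,o_H)$, let $\langle\omega\rangle$ be its record with flags $1,0,\dots,0$, and let $\eta(\omega)=(1-\gamma)\sum_{i=1}^H\gamma^{i-1}r(o_i)$. The greedy action at a record $x$ is

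$$\hat a(x)=\arg\max_{a_1}\sum_{o_1}\max_{a_2}\sum_{o_2}\cdots\max_{a_H}\sum_{o_H}M_{2n}\big(x\langle\omega\rangle\big)\,\eta(\omega), \tag{2}$$

with any fixed rule for ties.

**Algorithm 1.** Universal Lookahead Planning (ULP)

```
for n = 2, 4, 8, ... do
    for t = n+1, ..., 2n do
        if a burst is running then
            record flag 0; act uniformly at random;
        else if t > 2n − H_n + 1 then
            record flag 0; take a fixed action;
        else                                    (step t is "free")
            with probability N_n / n:
                record flag 1; start a burst of H_n steps;
                act uniformly at random;
            otherwise:
                record flag 0; take the action â(x_t);
    end
end
```

For asymptotic statements we require

(a) $H_n\to\infty$, (b) $H_nN_n/n\to0$, (c) $|\mathbb A|^{2H_n}(\log n)^2/N_n\to0$.

These conditions hold for the schedule

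$$N_n=\lceil n^{2/3}\rceil,\qquad H_n=\Big\lceil\frac{\log n}{6\log|\mathbb A|}\Big\rceil. \tag{3}$$

## 4 Formal Optimality

Let

$$\varepsilon_n(\pi)=\frac1n\,\mathbb E\sum_{t=n+1}^{2n}\delta_\pi(h_t)$$

be the average loss of $\pi$ on the histories that ULP generates in epoch $n$. Let $\varphi(b)=b\ln(e/b)$ for $0<b\le1$, with $\varphi(0)=0$ and $\varphi(b)=1$ for $b>1$. This function is continuous, nondecreasing, and concave. In particular, $\varphi(cb)\le c\varphi(b)$ for $c\ge1$.

**Theorem 1.** *Run Algorithm 1 under conditions (a)–(c). In every environment with $\inf_\pi\limsup_n\varepsilon_n(\pi)=0$, where $\pi$ ranges over the computable policies, (1) holds in mean. With schedule (3), it also holds almost surely in every environment with a computable optimal policy, and in every computable environment.*

**Theorem 2.** *For every environment, every computable policy $\pi$, and every epoch $n$, Algorithm 1 satisfies*

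$$\frac1n\,\mathbb E\sum_{t=n+1}^{2n}\Delta(h_t,a_t)\le\frac{H(N+1)}n+C\,\varphi\!\left(\varepsilon_n(\pi)+\gamma^H+|\mathbb A|^H\sqrt{\frac{(K(\pi)+\log n)\log n}{N}}\right).$$

Both theorems rest on a statement about prediction, which we formulate and prove first.

### 4.1 Comparison Trees

A *comparison tree* $\mathcal T$ is a finite object with three parts:

- a rooted tree whose leaves are the strings in $\mathbb X^m$, for some $m$, all at depth $D\ge3$;
- an integer $G\ge1$;
- for each inner node $v$, a finite nonempty set $\mathcal G(v)$ of functions from the children of $v$ to $[-G,G]\cap\mathbb Q$.

The nodes on the path to a leaf $y$ are $y_0,\dots,y_D$. A *measure* $P$ is a nonnegative function on the leaves, and $P(v)$ is its sum over the leaves below $v$. For $g\in\mathcal G(v)$ put

$$P[g]=\sum_{v'\text{ child of }v}P(v')g(v'),\qquad\Gamma_v(P)=\max_{g\in\mathcal G(v)}P[g].$$

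A probability measure $\sigma$ is *admissible* if $|\sigma[g]|\le\sigma(v)$ for all $v$ and all $g\in\mathcal G(v)$. Its *drift* is $d_\sigma(v)=\Gamma_v(\sigma)/\sigma(v)\in[-1,1]$, taken to be zero if $\sigma(v)=0$. Let $\bar M$ be the measure given by $M$ on the leaves.

In the application, each $g$ estimates the gain from one way of deviating from $\pi$. Positive drift means that some deviation helps, and negative drift means that all of them hurt. The next theorem bounds the harm at nodes where the prior favors deviating.

**Theorem 3.** *Let $\mathcal T$ be a comparison tree and $\ell=K(\mathcal T)+\lceil\log D\rceil$. For every admissible $\sigma$, computable or not,*

$$\mathbb E_\sigma\sum_{t<D}\mathbf 1\{\Gamma_{y_t}(\bar M)\ge0\}\,d_\sigma^-(y_t)\le CD\,\varphi\!\left(\frac1D\,\mathbb E_\sigma\sum_{t<D}d_\sigma^+(y_t)+G\sqrt{\frac{\ell\log D}{D}}\right).$$

The proof follows the pattern of game arguments in algorithmic information theory [14]. If the bound failed, a program could find one counterexample after another among the approximations to $M$. Universality would force $M$ to give weight to all of them. We first show that no increasing sequence of measures can do this.

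### 4.2 Increasing Sequences of Measures

Call an inner node $v$ *tempting* for $P$ if $\Gamma_v(P)\ge-P(v)/D$. Define

$$U_\sigma(y_t)=\sum_{q<t}d_\sigma^+(y_q),\qquad R_{\sigma,P}(y_t)=\sum_{q<t}\mathbf 1\{y_q\text{ is tempting for }P\}\,d_\sigma^-(y_q).$$

Given integers $1\le u\le D$ and $L\ge1$, set

$$\Lambda=20G^2u\lceil\log D\rceil,\qquad k=u\Lambda,\qquad\Theta=120\Lambda,\qquad W=\lfloor2D/k\rfloor+1,$$

$$i^*=L+4\lceil\log D\rceil+W\lceil\log4u\rceil+1. \tag{4}$$

A pair $(\sigma,P)$ is *bad* if $\sigma$ is admissible and

$$\sigma\big\{y:\ U_\sigma(y)\le D/u,\ \ R_{\sigma,P}(y)\ge i^*\Theta\big\}\ge2/D^2.$$

**Lemma 1.** *There is no sequence of bad pairs $(\sigma_1,P_1),\dots,(\sigma_J,P_J)$, $J\ge1$, such that $P_1\le\dots\le P_J$, the total mass of $P_J$ is at most one, and*

$$P_j\ge2^{-L}\,\frac{\sigma_1+\dots+\sigma_j}{J}\qquad\text{for all }j. \tag{5}$$

*Proof.* Suppose that such a sequence exists. We call $j$ a *stage* and abbreviate $d_j=d_{\sigma_j}$, $U_j=U_{\sigma_j}$, and $R_j=R_{\sigma_j,P_j}$. The number of stages is unrestricted, so we cannot take a union bound over them.

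*Step 1: Windows and labels.* Each stage $j$ cuts each path into windows. The first window starts at depth $0$. If a window starts at depth $\tau$, the next one starts at the first multiple $t>\tau$ of $\Lambda$ such that

$$t=\tau+k\quad\text{or}\quad U_j(y_t)-U_j(y_\tau)\ge\Lambda.$$

The node $y_t$ lies in the last window that starts at a depth $\tau\le t$. This window is determined by $y_t$. Since $|d_j|\le1$, we have

$$t-\tau<k,\qquad U_j(y_t)-U_j(y_\tau)\le2\Lambda. \tag{6}$$

For an integer $i\ge0$, stage $j$ *has label* $\lambda=(i,w,\tau)$ at $v$ if $v$ lies in its $w$-th window, that window starts at depth $\tau$, and $R_j(v)\ge i\Theta$. A stage may have several labels at one node. We need only consider $i\le D/\Theta$, $1\le w\le D/\Lambda+1$, and multiples $\tau\le D$ of $\Lambda$. Each component of a label therefore takes at most $D$ values.

*Step 2: Leaders and tests.* We define two notions together, by induction on depth. All stages are *alive* at the root. At an inner node $v$, the *leader* $z_\lambda(v)$ is the largest stage $j$ that is alive at $v$, has label $\lambda$ at $v$, and is such that $v$ is tempting for $P_j$. Choose $g_{\lambda,v}\in\mathcal G(v)$ attaining $\Gamma_v(P_j)$ for this $j$. If there is no such stage, put $z_\lambda(v)=0$ and choose $g_{\lambda,v}\in\mathcal G(v)$ arbitrarily. When the label and the path are understood, write

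$$z_t=z_\lambda(y_t),\qquad g_t=g_{\lambda,y_t}(y_{t+1}).$$

A *test* of stage $j$ consists of a label, a starting depth $t_0<D$, and two expressions from the list

$$j,\qquad J,\qquad z_q,\qquad z_q+1\qquad(0\le q\le t_0).$$

Along a path, the two expressions give the lower and upper endpoint of a closed interval $I$. This interval is determined by $y_{t_0}$. Stage $j$ is alive at $y_t$ if it is alive at $y_{t-1}$ and every test with $t_0<t\le t_0+k$ satisfies

$$\sum_{t_0\le q<t}\mathbf 1\{z_q\in I\}\big(g_q-d_j(y_q)\big)\le\Lambda. \tag{7}$$

This condition involves only leaders at depths smaller than $t$, so the definition is not circular.

Under $\sigma_j$, each summand in (7) has conditional mean at most zero given $y_q$, and conditionally lies in an interval of length $2G$. By the maximal form of the Hoeffding–Azuma inequality [4], some partial sum of $k$ such terms exceeds $\Lambda$ with probability at most

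$$\exp\big(-\Lambda^2/(2kG^2)\big)\le D^{-10}.$$

A stage has at most $D^3\cdot D\cdot(3D)^2$ tests, and $D\ge3$. Hence

$$\sigma_j\{y:\ j\text{ is not alive at }y\}\le1/D^2. \tag{8}$$

*Step 3: A bound on every path.* Fix a label $(i,w,\tau)$, a path, an interval of depths, and an interval $I\subseteq[1,J]$. Let $S$ be the set of depths $t$ in the first interval for which $z_t\in I$. We claim that

$$\sum_{t\in S}g_t\le13\Lambda. \tag{9}$$

The endpoints of $I$ may depend on the whole path. The idea is to replace an endpoint by a nearby leader, whose own tests can refer to its index in advance.

If $q\in S$, then stage $z_q$ is alive at $y_q$, and its current window starts at $\tau$. Consider any of its tests with our label, with starting depth $t_0\in[\tau,q]$, and with interval $I'$. By (6) and (7),

$$\sum_{t_0\le t<q}\mathbf 1\{z_t\in I'\}\,g_t\le3\Lambda. \tag{10}$$

Assume that $S$ is nonempty, and let $s=\min S\ge\tau$. Split $S$ into $S^-=\{t\in S:z_t\le z_s\}$ and $S^+=S\setminus S^-$.

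Choose $q\in S^-$ with $z_q$ minimal, and let $q'=\max S^-$. A depth $t\in[s,q']$ belongs to $S^-$ exactly when $z_t\in[z_q,z_s]$. We bound three parts of the sum over $S^-$.

- On $[s,q)$, apply (10) to stage $j=z_q$, with starting depth $s$ and expressions $j,z_s$.
- On $[q,q')$, apply (10) to stage $z_{q'}$, with starting depth $q$ and expressions $z_q,z_s$.
- The term at $q'$ is at most $G$.

The total is at most $6\Lambda+G$. If $S^+$ is nonempty, choose $q\in S^+$ with $z_q$ maximal and let $q'=\max S^+$. The same three bounds apply with the interval $[z_s+1,z_q]$. Since $2G\le\Lambda$, this proves (9).

*Step 4: Geometric decay.* A *particle* is a pair $(T,y)$ of a stage and a leaf. Its mass is $P_T(y)-P_{T-1}(y)$, where $P_0=0$. Thus $P_j(v)$ is the mass of the particles with $T\le j$ and $y$ below $v$.

Let $\mathcal N(\lambda)$ be the set of particles $(T,y)$ for which some stage $j\ge T$ is alive and has label $\lambda$ at some node on the path to $y$. Let $p(\lambda)$ be its mass. We show that

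$$p(i+1,w,\tau)\le\tfrac14\,p(i,w,\tau)+\sum_{\tau'\in\{\tau-\Lambda,\dots,\tau-u\Lambda\}}p(i,w-1,\tau'), \tag{11}$$

where impossible labels have mass zero. Iterating such an inequality is the device of John and Nirenberg [6].

Use the leaders of $\lambda=(i,w,\tau)$ to define

$$X(T,y)=\sum_{t<D}\mathbf 1\{z_t\ge T\}\,g_t.$$

If $z_t\ge T$ for some $t$, then $(T,y)\in\mathcal N(\lambda)$. So $X$ vanishes outside $\mathcal N(\lambda)$. Every node with a leader is tempting for that leader's measure. Summing $X$ against the particle masses therefore gives

$$\int X=\sum_{v:\,z_\lambda(v)>0}\Gamma_v\big(P_{z_\lambda(v)}\big)\ge-\frac1D\sum_{v:\,z_\lambda(v)>0}P_{z_\lambda(v)}(v)\ge-p(\lambda). \tag{12}$$

The last step holds because, at each of the $D$ depths, the sum counts distinct particles of $\mathcal N(\lambda)$. Moreover, $X\le13\Lambda$ everywhere by (9).

Now take a particle $(T,y)\in\mathcal N(i+1,w,\tau)\subseteq\mathcal N(\lambda)$. Fix a stage $j\ge T$ and a node $y_{t^*}$ that witness its membership in the first set. There are two cases.

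In the first case, $R_j(y_\tau)\ge i\Theta+1$. Then $\tau>0$, and at $y_{\tau-1}$ stage $j$ is alive and has label $(i,w-1,\tau')$ for one of the values $\tau'$ in (11). The sum in (11) accounts for these particles.

In the second case, $R_j(y_\tau)<i\Theta+1$. Then $R_j$ gains at least $\Theta-1$ from depths $t\in[\tau,t^*)$ at which $R_j(y_t)\ge i\Theta$. At each depth that contributes, $j$ is a candidate for leader, so $z_t\ge j$. The test of $j$ with starting depth $\tau$ and interval $[j,J]$, together with (6), gives

$$\sum_{\tau\le t<t^*}\mathbf 1\{z_t\ge j\}\,g_t\le\Lambda+2\Lambda-(\Theta-1).$$

We have $z_t=0$ for $t<\tau$. The remaining terms of $X$ are thus those with $t<t^*$ and $T\le z_t<j$, and those with $t\ge t^*$ and $z_t\ge T$. By (9), each group contributes at most $13\Lambda$. Hence $X(T,y)\le29\Lambda+1-\Theta$.

Let $f$ be the mass of the particles in the second case. Then (12) yields

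$$-p(\lambda)\le(29\Lambda+1)\,p(\lambda)-\Theta f.$$

So $f\le p(\lambda)/4$, which proves (11). Since $p(0,w,\tau)\le1$, induction on $i$ gives

$$p(i,w,\tau)\le2^{-i}(4u)^w. \tag{13}$$

*Step 5: The contradiction.* Let $F_j$ be the set of leaves at which $j$ is alive, $U_j\le D/u$, and $R_j\ge i^*\Theta$. Badness and (8) give $\sigma_j(F_j)\ge1/D^2$. Let $\mathcal F$ be the set of particles $(T,y)$ with $y\in F_j$ for some $j\ge T$.

Every completed window has length $k$ or increases $U_j$ by at least $\Lambda$. On the path to a leaf in $F_j$, stage $j$ therefore completes at most $D/k+D/(u\Lambda)=2D/k$ windows. So $\mathcal F$ is covered by at most $D^2$ sets $\mathcal N(i^*,w,\tau)$ with $w\le W$. By (13) and (4), its mass is at most

$$D^2\,2^{-i^*}(4u)^W<2^{-L}/D^2.$$

On the other hand, let $j(y)$ be the largest $j$ with $y\in F_j$, or zero if there is none. By (5), the mass of $\mathcal F$ is

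$$\sum_yP_{j(y)}(y)\ge\frac{2^{-L}}J\sum_y\sum_{j\le j(y)}\sigma_j(y)\ge\frac{2^{-L}}J\sum_{j=1}^J\sigma_j(F_j)\ge2^{-L}/D^2.$$

This is a contradiction. ∎

### 4.3 From Increasing Sequences to the Universal Prior

*Proof (of Theorem 3).* Let $J$ be the number of leaves. Let $M^{(1)}\le M^{(2)}\le\cdots$ be uniformly computable rational measures converging to $\bar M$. Their total masses are at most one.

Consider the following program with input $(\mathcal T,u,L)$. Put $s_0=1$. For $j=1,\dots,J$, it searches for an index $s_j\ge s_{j-1}$ and a rational probability measure $\sigma_j$ such that, with $P_j=M^{(s_j)}$, the pair $(\sigma_j,P_j)$ is bad and (5) holds for this $j$. Both conditions are decidable. A search may run forever, and by Lemma 1 one of them does.

Define

$$\nu(y)=\frac1{2J}\Big(1+\sum_{j\text{ found}}\sigma_j(y)\Big).$$

This function has total mass at most one and is lower semicomputable uniformly in the input. Extend it to a semimeasure by summation on shorter strings and by zero on longer ones. The sum of these semimeasures with weights $2^{-K(\mathcal T,u,L)}$ is again a lower semicomputable semimeasure. Hence

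$$M(y)\ge c\,2^{-K(\mathcal T,u,L)}\,\nu(y)$$

for a constant $c>0$. We have $K(\mathcal T,u,L)\le2\ell+2\log L+O(1)$. Fix $L=c_1\ell$ with a sufficiently large integer constant $c_1$. Then, for every $u\le D$,

$$M(y)\ge2^{2-L}\,\nu(y). \tag{14}$$

Let $R(y)$ be the sum on the left side of Theorem 3, and write $U=U_\sigma$. We claim that, for every $u\le D$,

$$\sigma\{U<D/u,\ R>i^*\Theta\}\le2/D^2. \tag{15}$$

Suppose not. The admissible measures form a polytope defined by rational inequalities, so its rational points are dense. The drift at $v$ is continuous in the measure wherever $v$ has positive probability. The three strict inequalities that express the failure of (15) therefore persist for some rational admissible $\sigma'$, with $U$ and $R$ computed from $d_{\sigma'}$.

Since $\bar M$ is positive, every node with $\Gamma_v(\bar M)\ge0$ is tempting for $M^{(s)}$ when $s$ is large. Thus $(\sigma',M^{(s)})$ is bad for all large $s$.

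Let $j$ be the index of the search that runs forever. By (14), for all large $s$ and all leaves $y$,

$$M^{(s)}(y)\ge\frac{2^{-L}}J\Big(1+\sum_{i<j}\sigma_i(y)\Big).$$

Since $\sigma'(y)\le1$, the choice $\sigma_j=\sigma'$ satisfies (5). So this search terminates, a contradiction. This proves (15).

The union of the events in (15) has probability at most $2/D$. It contributes at most $2$ to $\mathbb E_\sigma R$. For a leaf outside this union, put

$$b=U(y)/D+G\sqrt{\ell\log D/D}.$$

If $b>1$, then $R(y)\le D=D\varphi(b)$. Otherwise take $u=\lfloor1/b\rfloor$. Then $1/(2b)\le u\le D$ and $U(y)<D/u$. By (4),

$$R(y)\le i^*\Theta\le C\Big(G^2u\,\ell\log D+\frac Du\log4u\Big).$$

The first term in parentheses is at most $ub^2D\le bD$, and the second is at most $2bD\log(4/b)$. Hence $R(y)\le CD\varphi(b)$. Jensen's inequality completes the proof. The additive $2$ is absorbed because $D\varphi(b)\ge\sqrt D$. ∎

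### 4.4 From Prediction to Action

*Proof (of Theorem 2).* Fix an epoch $n$ and an action $a$. We build a comparison tree with leaves $\mathbb X^{2n}$, depth $D=N+1$, and $G=|\mathbb A|^H$.

Parse the last $n$ steps of each string as in Algorithm 1. A burst starts at a free step with flag 1, and flags at steps that are not free are ignored. For $1\le i\le N$, a node at depth $i$ is one of the following:

- a *burst node*, consisting of the strings with a given prefix up to and including the flag of their $i$-th burst;
- a single string with fewer than $i$ bursts.

These partitions refine one another, so they define a tree. Each child of a burst node determines all $H$ steps of that burst.

A *plan* $\beta$ is a deterministic policy for the next $H$ steps. Consider a burst node $v$, preceded by the record $x$ with history $h$. The policy $\pi$ defines a plan at $h$, which we also call $\pi$. For every plan $\beta$ with first action $a$, put into $\mathcal G(v)$ the function

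$$g_\beta=G\,\eta(\omega)\big(\mathbf 1\{\omega\text{ follows }\beta\}-\mathbf 1\{\omega\text{ follows }\pi\}\big).$$

Here $\langle\omega\rangle$ is the burst determined by the child. If the flags of that burst are not $1,0,\dots,0$, set $g_\beta=0$. At all other inner nodes put $\mathcal G(v)=\{0\}$. The tree is computable from $\pi,n,N,H,a$, so $\ell\le C(K(\pi)+\log n)$.

Let $\sigma$ be the true distribution of the agent's record after $2n$ steps. It depends on $\mu$ and $M$ and need not be computable, which Theorem 3 permits. Let $V_H^\beta(h)\in[0,1]$ be the expectation of $\eta$ under plan $\beta$. Actions in a burst are uniform, so

$$\sigma[g_\beta]=\sigma(v)\big(V_H^\beta(h)-V_H^\pi(h)\big).$$

Thus $\sigma$ is admissible. We have $V_H^\beta(h)\le Q^*(h,a)$ and $V_H^\pi(h)\ge V^\pi(h)-\gamma^H$. At burst nodes of positive probability, this gives $d_\sigma(v)\le\delta_\pi(h)+\gamma^H-\Delta(h,a)$, and therefore

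$$d_\sigma^+(v)\le\delta_\pi(h)+\gamma^H,\qquad\Delta(h,a)\le d_\sigma^-(v)+\delta_\pi(h)+\gamma^H. \tag{16}$$

Formula (2) selects the first action of a plan that maximizes

$$\sum_{\omega\text{ follows }\beta}M_{2n}(x\langle\omega\rangle)\,\eta(\omega).$$

That plan scores at least as high as $\pi$. Hence $\hat a(x)=a$ implies $\Gamma_v(\bar M)\ge0$.

Let $B$ be the set of steps in the epoch at which bursts start. Each free step uses a fresh coin. So, for any bounded function $f$ of the record,

$$\mathbb E\sum_{t\in B}f(x_t)=\frac Nn\,\mathbb E\sum_{t\text{ free}}f(x_t). \tag{17}$$

In particular,

$$\mathbb E\sum_{t\in B}\big(\delta_\pi(h_t)+\gamma^H\big)\le N\big(\varepsilon_n(\pi)+\gamma^H\big).$$

The number $|B|$ is stochastically dominated by a binomial variable with mean $N$. So the expected number of bursts after the first $N$ is at most $\sqrt N$.

Let $b$ be the argument of $\varphi$ in Theorem 2. We may assume $b\le1$, since the claim is otherwise trivial. Apply Theorem 3 for each action $a$, use (16), and sum over $a$. This gives

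$$\mathbb E\sum_{t\in B}\Delta\big(h_t,\hat a(x_t)\big)\le\sqrt N+N\big(\varepsilon_n(\pi)+\gamma^H\big)+CN\varphi(b).$$

The first two terms are each at most $N\varphi(b)$. By (17), the greedy actions at all free steps have expected total loss at most $Cn\varphi(b)$. The expected number of steps inside bursts or at the end of the epoch is at most $HN+H$, and each loses at most one. ∎

*Proof (of Theorem 1).* Write $\Delta_t=\Delta(h_t,a_t)$ and $Z_m=\mathbb E\sum_{t\le m}\Delta_t$. By Theorem 2 and (a)–(c), the limit superior of the average loss in epoch $n$ is at most $C\varphi(\limsup_n\varepsilon_n(\pi))$ for every computable $\pi$. By hypothesis it is zero. Since epoch lengths double, $Z_m=o(m)$.

Unrolling the Bellman equation gives

$$V^*(h_t)-V_t=\mathbb E\Big[\sum_{i\ge0}\gamma^i\Delta_{t+i}\ \Big|\ x_t\Big]\ge0.$$

Hence

$$\mathbb E\sum_{t\le m}\big(V^*(h_t)-V_t\big)\le\sum_{i\ge0}\gamma^i(Z_m+i)=\frac{Z_m}{1-\gamma}+\frac\gamma{(1-\gamma)^2}. \tag{18}$$

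This proves convergence in mean.

Now use schedule (3). A computable optimal policy has $\varepsilon_n(\pi)=0$. If instead $\mu$ is computable, then expectimax on $\mu$, with sufficient finite depth and precision, gives policies $\pi_n$ with $\delta_{\pi_n}\le1/n$ and $K(\pi_n)\le K(\mu)+O(\log n)$. In either case Theorem 2 yields $Z_m=O(m^{1-\alpha})$ for some $\alpha\in(0,1)$.

By (18), the expectations of the averages in (1) are then summable over $m=2,4,8,\dots$. These averages therefore tend to zero almost surely. All summands are nonnegative, so convergence extends to all $m$. ∎

## 5 Discussion

Theorem 2 also says something new about computable environments. The time that ULP needs to act well can be bounded through the complexity of a good policy, however large $K(\mu)$ is.

The comparison policy may itself be a learning algorithm, since it sees the whole history. If any deterministic computable learner would perform nearly optimally on taking over from ULP, then ULP performs nearly optimally too.

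In passive prediction no exploration is needed. Let a sequence of $n\ge3$ symbols have an arbitrary distribution. Suppose that action $a$ earns a fixed rational reward $\rho(a,e)\in[0,1]$ when the next symbol is $e$. Apply Theorem 3, for each $a$, to the prefix tree with $G=1$ and $\mathcal G(v)=\{\rho(a,\cdot)-\rho(\pi(v),\cdot)\}$. If $\pi$ has expected average regret $\varepsilon$, then acting greedily on $M_n$ has expected average regret

$$O\Big(\varphi\Big(\varepsilon+\sqrt{(K(\pi)+\log n)\log n/n}\Big)\Big).$$

For $\varepsilon=0$ this is, up to logarithmic factors, Hutter's bound $O(\sqrt{K(\mu)/n})$ [5] with the policy in place of the environment.

Some factor in front of $\varepsilon$ is unavoidable in this passive setting. Let $\rho(a,e)$ be zero if $e$ names action $a$, and one otherwise. On the sequence that always names the greedy action, the average regret is one. Yet some constant policy has $\varepsilon\le1/|\mathbb A|$. We do not know whether the logarithm in $\varphi$ can be removed.

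Two features of ULP are essential to our proof. The first is exploration. We make no claim for AIXI itself, which can be made to behave badly by the choice of prior [11]. The second is the evaluation of $M$ at a common future time. This makes the approximations additive on the tree, which identity (12) requires. The proof does not apply to the one-step conditionals of the semimeasure $M$.

## 6 Examples

ULP cannot be run on a computer, so we illustrate the theorems with two classes of environments.

The first borrows the parity rule from the experiment in [3]. There are two actions, and each observation consists of a context bit and a reward bit. The context bits form an arbitrary fixed sequence. The action equal to the parity of the last three context bits is rewarded with probability $\theta_t$. The other action is rewarded with probability $\theta'_t\le\theta_t$. Both sequences of probabilities are arbitrary, and no gap between them is required. Actions do not affect the future, so the parity rule is optimal. Theorem 2 gives a single rate of convergence for this whole uncountable class.

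The second class consists of the finite episodic POMDPs of [3], with arbitrary real transition and observation probabilities. We take rewards as in Section 2, use the discounted objective, and let an observed restart follow each termination. The second moment of the episode length is bounded uniformly over policies.

An optimal policy here depends only on the history since the last restart. Its restriction to such histories of length at most $2d$ is a finite table. Together with a default action, the table defines a computable policy $\pi_d$. This policy loses at most $\gamma^d$ at histories within $d$ steps of a restart. By the moment bound, the expected fraction of other histories is $O(1/d)$. Thus $\varepsilon_n(\pi_d)\le\gamma^d+O(1/d)$ uniformly in $n$, and Theorem 1 gives convergence in mean.

## 7 Conclusion

For discounted reinforcement learning with finite action and observation sets, a computable optimal policy is enough to make universal model-based planning weakly asymptotically optimal. The planner needs random exploration and evaluates Solomonoff's prior at the end of each epoch. Its loss bound depends on the description length of a good policy, and the environment need not have a description at all.

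Direct policy search keeps the advantage of being computable. The ability to exploit simple policies in incomputable worlds, however, is shared by universal planning.

## References

1. Bauwens, B., Kuznetsov, G.: Solomonoff induction of selected bits and online classification. arXiv:2610.18632 (2026)
2. Cohen, M.K., Catt, E., Hutter, M.: A strongly asymptotically optimal agent in general environments. In: IJCAI (2019)
3. Glasmachers, T., Schmidhuber, J.: Optimal direct policy search. In: AGI 2011. LNAI, vol. 6830, pp. 52–61. Springer (2011)
4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
5. Hutter, M.: Universal Artificial Intelligence: Sequential Decisions Based on Algorithmic Probability. Springer (2005)
6. John, F., Nirenberg, L.: On functions of bounded mean oscillation. Communications on Pure and Applied Mathematics 14, 415–426 (1961)
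7. Kosoy, V.: Forecasting using incomplete models. arXiv:1705.04630 (2017)
8. Kusum, D.: Solomonoff induction with reflective oracles. arXiv:2611.14454 (2026)
9. Lattimore, T., Hutter, M.: Asymptotically optimal agents. In: Algorithmic Learning Theory. Springer (2011)
10. Lattimore, T., Hutter, M., Gavane, V.: Universal prediction of selected bits. In: Algorithmic Learning Theory, pp. 262–276. Springer (2011)
11. Leike, J., Hutter, M.: Bad universal priors and notions of optimality. In: COLT (2015)
12. Leike, J., Lattimore, T., Orseau, L., Hutter, M.: Thompson sampling is asymptotically optimal in general environments. In: UAI (2016)
13. Li, M., Vitányi, P.: An Introduction to Kolmogorov Complexity and Its Applications, 3rd edn. Springer (2008)
14. Muchnik, An.A., Mezhirov, I., Shen, A., Vereshchagin, N.: Game interpretation of Kolmogorov complexity. arXiv:1003.4712 (2010)
15. Wyeth, C., Hutter, M.: Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882 (2025)
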